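# Does the vocabulary cap the useful width of a Transformer? A positional dichotomy in self-attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained on different kinds of data favor very different depth-to-width ratios. One explanation is a *vocabulary bottleneck*: width beyond the size or rank of the vocabulary adds little, so the vocabulary sets the best ratio. We determine when such a bottleneck exists for causal softmax Transformers with a finite-precision residual stream and long contexts. The answer depends on how positions are encoded.

With absolute positions alone, or local relative positions alone, there is no bottleneck. Over six tokens and with a rank-one embedding, three layers of width $d+1$ compute a function that no network of width $d$ computes, whatever its depth, number of heads and feed-forward size. Moreover, every monotone table of losses in $[0,1]$, indexed by depth and width, is within $\varepsilon$ of the optimal cross-entropy on some six-token source. Thus every depth-to-width ratio is optimal for some data over one fixed vocabulary.

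When periodic and local positions are combined, the bottleneck does exist. Every network can then be simulated exactly, at the same depth and at all lengths, by one that passes only the token and one more bit between layers.

## 1 Introduction

The same Transformer layer now serves for text, images, audio and proteins, but the best way to stack it varies. Henighan et al. (2020) found that image and mathematics models prefer a depth-to-width ratio about ten times that of language models. The natural reading is that different data call for different shapes.

Wies et al. (2021), building on Levine et al. (2020), proposed another reading. The domains that prefer depth also have small vocabularies. They argued that the rank of the input embedding caps the contribution of width, so that the preferred shape follows from the vocabulary, whatever the modality. They also argued that the width caps the contribution of additional heads. Their experiments support both claims. Their theory concerns a proxy, the separation rank, of networks without softmax or feed-forward layers. It does not say whether a narrow network can actually do what a wide one does.

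This leaves the underlying question open: **over a small vocabulary, can the width of a Transformer be replaced by its other resources?**

Existing results do not settle it. Fixed-width universality theorems use real-valued activations (Yun et al., 2020; Furuya et al., 2025). Communication lower bounds constrain the product of width, precision and number of heads (Sanford et al., 2023; Chen et al., 2025; Yehudai et al., 2025), so they leave open that heads can replace width. The sharp precision thresholds of Chakrabarti et al. (2026) concern one layer. The width lower bound of Altabaa et al. (2026) for uniform attention decays with depth. Closest to our setting, Yang et al. (2025) prove a strict *depth* hierarchy for fixed-precision Transformers, and Yang et al. (2026) characterize the regular languages of the corresponding logic. Both leave the width unrestricted.

We answer the question for the functions that networks compute and the losses that they attain.

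1. With absolute positions, or with local relative positions, there is a strict *width* hierarchy over six tokens. No depth and no number of heads makes up for one missing coordinate (Theorem 1).
2. For the same networks, the vocabulary does not constrain the depth-to-width tradeoff. Every monotone loss surface occurs (Theorem 2).
3. With periodic and local positions together, the hierarchy collapses. A residual stream of $\log_2V+1$ bits simulates any width at the same depth, where $V$ is the vocabulary size (Theorem 3).

Section 2 defines the architecture and Section 3 the measure of fit. Section 4 states the theorems, sketches their proofs and draws their implications. Full proofs are in the appendix.

## 2 The analyzed Transformer architecture

We study decoder-only networks. Fix an integer $q\ge8$ and the number format $\mathbb F=\{0,\dots,q-1\}$. Up to rescaling, this is fixed-point arithmetic with $\log_2q$ bits. In a network of depth $L$ and width $d$, position $t\ge1$ holds a vector $\mathbf y^{l,t}\in\mathbb F^d$ after layer $l$.

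### 2.1 The input embedding layer

The input is a text $w_1w_2\cdots$ over $V$ tokens. The vector $\mathbf y^{0,t}$ is a learned function of $w_t$ and possibly of $t$. When it depends only on $w_t$, the *embedding rank* is the rank of the resulting $d\times V$ matrix.

Position $0$ holds a start symbol. Nothing precedes it, so its vectors $\mathbf y^{l,0}$ are constants. We treat them as learned parameters in $\mathbb R^d$.

### 2.2 The self-attention layers

A layer with $H$ heads computes

$$
\mathbf a^{h}=\sum_{j=0}^{t}\operatorname{softmax}_j\Big\{\big\langle f^{\mathrm Q,l,h}(\mathbf y^{l,t}),f^{\mathrm K,l,h}(\mathbf y^{l,j})\big\rangle+b^{l,h}(t-j)\Big\}\,f^{\mathrm V,l,h}(\mathbf y^{l,j}),
$$

$$
\mathbf y^{l+1,t}=\operatorname{round}\Big(G^l\big(\mathbf y^{l,t},\mathbf a^1,\dots,\mathbf a^H\big)\Big).\tag{1}
$$

Rounding sends each coordinate to the nearest element of $\mathbb F$. The position-wise maps $f^{\mathrm Q},f^{\mathrm K},f^{\mathrm V},G$ are finite circuits of any size. They are built from learned real constants, arithmetic, $\exp$, $\log$, $\sqrt{\cdot}$, $\operatorname{erf}$, and branching on signs. Undefined operations return $0$. The biases $b^{l,h}(i)\in\mathbb R\cup\{-\infty\}$ are constant for $i>K$, where $K$ is the *range*. An arbitrary table maps $\mathbf y^{L,t}$ to a next-token distribution.

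We distinguish four positional schemes.

- **Position-free.** The embedding depends only on the token, and $K=0$.
- **Absolute.** The embedding depends on $t$ arbitrarily, the position-wise maps may depend on $t\bmod P$ for some period $P$, and $K=0$. This includes learned and sinusoidal embeddings, and periodic rotary encodings.
- **Local.** The embedding depends only on the token, $P=1$, and $K$ is arbitrary. This includes the relative biases of T5 (Raffel et al., 2020) and mixtures of sliding-window and global heads.
- **Hybrid.** Both $P$ and $K$ are arbitrary, and the embedding depends on the token and on $t\bmod P$.

Two features of the model deserve comment.

1. Eq. (1) covers residual connections, normalization, and ReLU, GELU or gated feed-forward blocks. Head dimensions and hidden sizes are unrestricted, so a lower bound on $d$ is a bound on width alone.
2. Sums over positions are exact, as in Yang et al. (2025). Otherwise attention weights would round to zero on long texts. Further rounding inside the position-wise maps is allowed.

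For constructions we also use a much smaller class. A network is **plain** if it is position-free and satisfies the following conditions. Each layer has one head of dimension at most $d$, with affine queries, keys and values. It computes $\mathbf u=\mathbf y+W^{\mathrm O}\mathbf a/\|\mathbf a\|$ and then $\operatorname{round}(\mathbf u+\mathrm{FFN}(\mathbf u))$, where FFN has one hidden ReLU layer. The output distribution is the softmax of an affine map.

## 3 A measure of how well an architecture fits a source

We model a data modality by a *source*. This is a finite, strongly connected directed multigraph with at least one self-loop. Each edge carries a token and a positive transition probability. A random walk from a fixed start state emits the text.

If a network predicts the distribution $p_t$ at position $t$, its loss at context length $N$ is

$$
\mathcal L_N=\frac1N\sum_{t=1}^N\mathbb E\big[-\log_2p_t(w_{t+1})\big].
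$$

An *architecture* $\mathcal A$ fixes the positional scheme, the numbers $L,d,H,K,P$, and the wiring of the circuits. Everything else is a weight. Its *long-context loss* is

$$
\mathcal L(\mathcal A)=\liminf_{N\to\infty}\ \inf_{\text{weights}}\ \mathcal L_N .
$$

The weights may be chosen separately for each $N$. A lower bound on $\mathcal L(\mathcal A)$ therefore applies even to a network trained perfectly at the length on which it is tested, once that length is large enough.

## 4 When the vocabulary is a bottleneck

Our first theorem shows that with either positional mechanism alone, width never stops adding expressive power.

**Theorem 1** (no depth replaces one coordinate of width). *For every $d\ge1$ there is a position-free Transformer over six tokens, with embedding rank $1$, depth $3$, one head and width $d+1$, that outputs one bit per position and has the following property. For every absolute or local Transformer of width $d$, of any depth, there are two texts of equal length on which that network has the same final vector at the last position, while the two bits differ.*

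The second theorem determines which dependences of the loss on depth and width are possible. Monotonicity is necessary, since a network can leave layers and coordinates unused. On a finite grid and for losses up to one bit, it is also sufficient.

Let $\ell:\{3,\dots,L_0\}\times\{2,\dots,d_0\}\to[0,1]$ be non-increasing in each argument. Extend it to larger shapes by $\ell(L,d)=\ell(\min\{L,L_0\},\min\{d,d_0\})$. Set $\ell(L,d)=1$ if $L\le2$ or $d=1$.

**Theorem 2** (every loss surface occurs). *For every such $\ell$, every $\varepsilon>0$ and every $K_0\ge0$, there is a source over six tokens for which the following hold.*

*(a) Let $\mathcal A$ have depth $L$ and width $d$. If $\mathcal A$ is absolute, or is local with $K\le K_0$ and $L\le L_0$, then*
$$\mathcal L(\mathcal A)\ge\ell(L,d)-\varepsilon .$$

*(b) For all $L\ge3$ and $d\ge2$, some position-free network of depth $L$, width $d$ and embedding rank $1$ has*
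$$\lim_{N\to\infty}\mathcal L_N\le\ell(L,d)+\varepsilon .$$

*(c) The bound in (b) is also attained by a plain network of depth $L$ and width $d+6$, with at most $Cd$ hidden units per layer. The constant $C$ depends only on $q$, $\varepsilon$ and the product $K_0L_0$.*

The range must be fixed before the source in (a), because a long enough window predicts any finite-state source almost optimally (Sharan et al., 2018). Theorem 1 has no such restriction.

The third theorem shows that combining the two mechanisms reverses the conclusion.

**Theorem 3** (the bottleneck for hybrid positions). *Take any hybrid Transformer of depth $L$ and width $d$ over $V$ tokens. Let $q^{d'}\ge2V$, and let $\chi:\mathbb F^d\to\mathbb F^{d'}$ be any map. There is a hybrid Transformer of depth $L$ and width $d'$ whose final vector equals $\chi(\mathbf y^{L,t})$ at every position of every text. In particular:*

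*(a) Width $\lceil\log_q2V\rceil$ suffices to reproduce the most likely next token exactly.*

*(b) Width $\lceil V\log_q(e(2+1/\varepsilon))\rceil$ suffices to keep the loss on every token of every text at most $\log_2(1+\varepsilon)$ above the original.*

### 4.1 Proof sketch

Beyond its range, a layer sees only how many times each residual vector has occurred. Along any line in this space of counts, its rounded output changes a bounded number of times.

Suppose two paths of the source have the same length and endpoints but contribute different counts. The random choices between them accumulate, and the layer eventually becomes insensitive to their difference. The useful sums are therefore those that telescope, so that their value is determined by the current state and the time.

We build a source with a hidden counter, and two tokens whose increments to that counter have $M^2$ possible differences. If a sum over positions tracks the counter, each such difference must be the difference between the contributions of two residual vectors. With $k$ possible vectors there are fewer than $k^2$ differences, so $k>M$. This applies to the first layer that learns anything about the counter, however deep that layer is. Chaining counters forces depth as well. Several alternative chains for the same information then produce an arbitrary loss surface.

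With hybrid positions, a large increment need not be stored where it occurs. Local heads collect the increments of a block, and the next block stores their binary digits, one per position. Periodicity tells a global head the weight of each digit.

Several ideas are borrowed. Removing layers by passing to a region where their count tests are constant is the method of Yang et al. (2025), after Behle et al. (2009). Telescoping sums correspond to the balanced terms of Yang et al. (2026). Our anti-concentration step is of Littlewood–Offord type (Erdős, 1945). The division into periodic and local positional information follows Huang et al. (2025). Spreading information over marked blocks, and the obstruction posed by constant runs, recall the embedding theorem of Krieger (1982).

### 4.2 Implications

#### 4.2.1 Low rank embeddings

By Theorem 1, even a rank-one embedding does not cap the useful width of absolute or local networks.

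For hybrid networks there is a cap, and it depends only on the vocabulary size and the accuracy. With $16$-bit activations and $\varepsilon=10^{-4}$, Theorem 3(b) says that width $V$ comes within $1.5\cdot10^{-4}$ bits per token of any larger width, on any data. This is a precise form of the threshold $d=V$ proposed by Wies et al. It is not an efficiency statement, since our simulation uses a period and a number of heads that are exponential in $d$.

#### 4.2.2 The depth-to-width ratio

Take $\ell(L_0,d_0)=0$ and $\ell=1$ on the rest of the grid. On the resulting source, the shape $(L_0,d_0)$ has loss at most $\varepsilon$. Every absolute architecture of another shape with $Ld^2\le L_0d_0^2$ has loss at least $1-\varepsilon$. By Theorem 2(c) with $K_0=0$, a plain network with $O(L_0d_0^2)$ parameters attains the small loss.

Thus every ratio is optimal for some data, while the vocabulary stays fixed. No rule that chooses the shape from the vocabulary and the budget alone can be right for all sources.

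#### 4.2.3 Width and the internal attention dimension

T5-11B gives its heads a total dimension sixteen times its width, a design that Wies et al. identified as redundant. Our lower bounds hold for every number of heads and every head dimension. So under T5's own positional scheme, no enlargement of the inside of a layer substitutes for width. Under the hybrid scheme, a sufficient enlargement always does.

## 5 Discussion

A small vocabulary limits how much information enters a Transformer at each position. It caps the useful width when the network can also move intermediate results into spare room at other positions. Periodic and local positions together allow this. Neither does alone, and then the data can impose any tradeoff between depth and width.

These are results about expressivity in the long-context limit. We give no practical bound on the length at which the lower bounds take effect. Our sources are designed, and our constructions use exact arithmetic inside a layer, with weights that can be exponential in $d$. The theorems therefore do not contradict the experiments of Wies et al. on short windows of English. They show that, for networks like the ones trained there, the effect is not a law of expressivity valid for all data and lengths.

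We do not treat bidirectional attention, aperiodic rotary encodings, or biases that vary over an unbounded range.

## A Upper bounds

### A.1 Preliminaries

#### A.1.1 Symbols and counts

Let $A=\mathbb F^d\times\mathbb Z_P$. The *symbol* at position $t$ after layer $l$ is $s^{l,t}=(\mathbf y^{l,t},t\bmod P)$. The *count vector* is $\mu^{l,t}=\sum_{j=1}^t\mathbf 1_{s^{l,j}}\in\mathbb R^A$.

Fix a head and a position $t>K$. Write $\omega(\sigma)=\exp\langle f^{\mathrm Q}(s^{l,t}),f^{\mathrm K}(\sigma)\rangle$, and let $b_\infty$ be the bias beyond distance $K$. The numerator of the attention output is

$$
e^{b_\infty}\Big[\omega(s^{l,0})f^{\mathrm V}(s^{l,0})+\sum_{\sigma\in A}\mu^{l,t}_\sigma\,\omega(\sigma)f^{\mathrm V}(\sigma)\Big]+\sum_{i=0}^K\big(e^{b(i)}-e^{b_\infty}\big)\,\omega(s^{l,t-i})f^{\mathrm V}(s^{l,t-i}).
$$

The denominator is the same expression without $f^{\mathrm V}$. These formulas make sense for real counts. They define a map $F_l$ from $\mathbb R^A$ to the finite set of tables $A^{K+1}\to A$, such that

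$$
s^{l+1,t}=F_l(\mu^{l,t})\big(s^{l,t-K},\dots,s^{l,t}\big).\tag{2}
$$

Conversely, a layer can obtain the exact sum $\sum_{j=1}^t\iota(s^{l,j})$ for any vector-valued function $\iota$ on $A$. It uses a uniform head with value $(\iota(s^{l,j}),0)$ at positions $j\ge1$ and value $(0,1)$ at the start symbol, and divides by the last coordinate.

#### A.1.2 The register graph

Fix integers $n,R\ge1$ and a finite set of *routes*. A route is a pair $r=(L_r,d_r)$ with $L_r\ge3$ and $d_r\ge2$. Write $m=d_r-1$ and $M=q^m$.

A state of the graph assigns values to the following variables.

- A pointer $\rho\in\{0,\dots,\rho_{\max}\}$, with $\rho_{\max}\ge n$. It has level $1$ and is shared by all routes.
- For each route, variables $z_1,\dots,z_m\in\{0,\dots,q^2-1\}$. They have level $2$.
- For each route, variables $x_3,\dots,x_{L_r}\in\{-R,\dots,R\}$, where $x_i$ has level $i$. We call $x_{L_r}$ the *top* of the route.

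The walk starts with all variables zero. For each route put

$$
\mathrm{lo}(z)=\sum_{k=1}^m(z_k\bmod q)\,q^{k-1},\qquad \mathrm{hi}(z)=\sum_{k=1}^m\lfloor z_k/q\rfloor\,q^{k-1}.
$$

The pair $(\mathrm{lo},\mathrm{hi})$ takes every value in $\{0,\dots,M-1\}^2$.

Each variable other than the pointer has its own pointer position, called its *site*. At least one position is not a site. The six tokens are $\mathtt0,\mathtt1,\#,\circ,\mathtt a,\mathtt b$.

The tokens $\mathtt0$ and $\mathtt1$ add $1$ to the pointer, and $\#$ subtracts $n$ from it. The token $\circ$ changes nothing. The tokens $\mathtt a$ and $\mathtt b$ change nothing unless the pointer is at a site. In that case they add the following amount to the variable of that site.

| variable | $\mathtt a$ adds | $\mathtt b$ adds |
|---|---|---|
| $z_k$ | $-1$ | $1$ |
| $x_3$ | $\mathrm{lo}(z)-1$ | $M(\mathrm{hi}(z)-1)$ |
| $x_i$, $i\ge4$ | $-\mathbf 1[x_{i-1}\ge1]$ | $\mathbf 1[x_{i-1}\ge1]$ |

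An edge is present exactly when its result is within range.

The *controls* of a variable are the pointer and the lower-level variables of its route. The pointer can reach every position, since any $n+1$ consecutive positions form a cycle. Suitable values of its controls let any other variable move by $+1$ or by $-1$. For $x_3$, use $\mathtt a$ with $\mathrm{lo}(z)\in\{2,0\}$.

By induction on the level, a variable and its controls can therefore be given any values without changing anything else. In particular the graph is strongly connected.

#### A.1.3 The source for Theorem 2

Take one route for each point of the grid. Choose integers

$$
J\ge2/\varepsilon,\qquad n\ge\max\{2/\varepsilon,\ K_0L_0+1\},\qquad R\ge\max\{2^n,\ (2K_0L_0+1)q^{2d_0}\}.
$$

Make $\rho_{\max}$ large enough to contain $J$ disjoint *tracks*, each consisting of $n+1$ consecutive positions. For $1\le j\le J$ let

$$U_j=\{r:\ell(r)\le(j-1)/J\}.$$

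Each $U_j$ is upward closed in the grid. A route $r$ lies outside $U_j$ for exactly $\lceil J\ell(r)\rceil$ values of $j$.

For $0\le s<2^n$ define a cycle $C_{j,s}$ as follows. The tops of the routes in $U_j$ equal $s$. All other variables except the pointer are zero. The pointer crosses track $j$ while the $n$ binary digits of $s$ are emitted, and returns with $\#$.

Let $\pi_0$ be the law of a uniform edge of $C_{j,s}$, for uniform $j$ and $s$. Let $\pi_1$ be the stationary edge law of the simple random walk. Both have equal inflow and outflow at every state, and so does

$$\pi=(1-\gamma)\pi_0+\gamma\pi_1 .$$

The source leaves each state along an edge chosen with probability proportional to $\pi$. Its stationary edge law is then $\pi$. The number $\gamma>0$ will be small.

As $\gamma\to0$, the stationary law of any fixed number of consecutive edges converges to that of the *limit process* defined by $\pi_0$. This process picks a uniform track $j$ and stays on it. If $U_j\ne\emptyset$, the cycles $C_{j,s}$ are disjoint, and it picks a uniform $s$ and recites it forever. If $U_j=\emptyset$, it emits fresh fair bits on each crossing.

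### A.2 Networks that follow a route

Fix a route $r=(L,d)$. The first coordinate of the residual vector holds the token. The other $m=d-1$ coordinates form the *payload*. The payload is initially zero, so the embedding has rank one.

Every layer recovers the pointer by summing the moves of the tokens. In addition, the layers do the following.

- Layer $1$ writes in payload coordinate $k$ one plus the current increment of $z_k$.
- Layer $2$ sums these increments to recover $z$. It writes the base-$q$ digits of a number $\xi$. At the site of $x_3$, it takes $\xi=\mathrm{lo}(z)$ on token $\mathtt a$ and $\xi=\mathrm{hi}(z)$ on token $\mathtt b$. In all other cases $\xi=1$. The current increment of $x_3$ is then $M(\xi-1)$ on token $\mathtt b$ and $\xi-1$ on every other token.
- Layer $i\ge3$ sums the stored increments to recover $x_i$. If $i<L$, it writes in the first payload coordinate one plus the current increment of $x_{i+1}$.

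Each layer needs one head, by Section A.1.1. Layer $L$ knows the pointer and the top of the route. None of these weights depends on $R$.

**The network of Theorem 1.** Use the single route $(3,d+1)$, with $n=1$ and a fixed $\rho_{\max}$. Let layer $3$ output the bit $\mathbf 1[x_3\ge1]$.

**Proof of Theorem 2(b).** It suffices to treat $r=(L,d)$ in the grid, since extra layers and coordinates can be left unused. Layer $L$ writes a guess in $\{\mathtt0,\mathtt1,\#,?\}$:

- At the end of a track, it guesses $\#$.
- Elsewhere on a track $j$ with $r\in U_j$, it guesses the next digit of $x_L$, provided $0\le x_L<2^n$.
- Otherwise it guesses $?$.

The output is the stationary conditional law of the next token given the guess. So $\mathcal L_N$ converges to the corresponding conditional entropy.

In the limit process, every guess other than $?$ is correct, and $?$ is followed by a fair bit. The conditional entropy there is

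$$\frac n{n+1}\cdot\frac{\lceil J\ell(r)\rceil}J\le\ell(r)+\frac\varepsilon2 .$$

Entropy is continuous, so the loss is below $\ell(r)+\varepsilon$ for small $\gamma$. ∎

**Proof of Theorem 2(c).** Store the token in six one-hot coordinates. Keep the payload, and add a spare coordinate that is zero between layers. The width is $d+6$.

*Attention.* All scores are zero, except that layer $3$ gives token $\mathtt b$ the score $\ln M$. The pointer move is affine in the residual vector and vanishes on $\mathtt b$. The number $\xi-1$ and the other stored increments are affine too. These are the values.

Give the start symbol zero token coordinates and a payload that encodes zero increments. Add one more value coordinate, equal to $\Lambda$ times one minus the sum of the token coordinates.

The head then returns a positive multiple of $(S,\Lambda)$, where $S$ lists the sums required above. Since $S$ is bounded, $\Lambda S/\|(S,\Lambda)\|$ tends to $S$ uniformly as $\Lambda\to\infty$.

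Let $W^{\mathrm O}$ put $\rho$ in the spare coordinate and add $q$ times each recovered variable to its own payload coordinate. Up to arbitrarily small error, that coordinate becomes an integer $u_k$, and the variable equals $\lfloor u_k/q\rfloor$.

*Feed-forward block.* Each coordinate to be written is a function of $\rho$, the token and a single $u_k$. For large integers $C_1,C_2$, it is therefore a function of the one integer

$$u_k+C_1\cdot(\text{token index})+C_2\,\rho .$$

This function is piecewise constant. It has $O(q^2)$ jumps before the last layer, and $O(Jn2^n)$ jumps in the last layer, which writes the guess in one-hot form. Two ReLUs implement each jump exactly near the integers. Two more per coordinate cancel the residual term. This takes at most $Cd$ units.

Finally, the softmax of an affine function of the one-hot guess approximates the conditional laws arbitrarily well. ∎

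### A.3 Proof of Theorem 3

Let the wide network have period $P$, range $K$ and symbol set $A$. Choose a multiple $P'$ of $P$ with

$$P'\ge L\,|A|\,\lceil\log_2(P'+1)\rceil ,$$

and put $K'=2P'+KL$. The narrow network has period $P'$ and range $K'$. *Block* $k$ consists of the positions $(k-1)P'+1,\dots,kP'$.

Assign a distinct residue modulo $P'$ to each triple $(l,\sigma,i)$ with $1\le l<L$, $\sigma\in A$ and $0\le i<\lceil\log_2(P'+1)\rceil$.

Before the last layer, each narrow vector holds its token and one bit, initially zero. Narrow layer $l<L$ has the following task:

> At the position of block $k+1$ with residue $(l,\sigma,i)$, write the $i$-th binary digit of the number of occurrences of $\sigma$ among the wide symbols $s^{l,j}$ of block $k$. Leave all other bits unchanged.

The bits of block $1$ stay zero.

Assume that the earlier layers have done this, and consider narrow layer $l$ at a position $t$ in block $k+1$. By Section A.1.1, one global head gives the exact number of occurrences of each triple (token, bit, residue), and hence also $t$. Uniform heads over windows of lengths $1,\dots,K'$ give the last $K'$ narrow vectors individually.

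If $t\le K'$, the layer sees the whole text and evaluates the wide network directly. Otherwise put $t_0=(k-1)P'$, so that $t_0>KL$ and $t-t_0\le2P'$.

Subtracting recent positions from the global counts gives the counts at the ends of blocks $k-1$ and $k$. The former determine $\mu^{0,t_0}$. The latter include the bits that describe blocks $1,\dots,k-1$. Weighting these bits by $2^i$ gives $\mu^{l',t_0}$ for all $1\le l'<l$.

The layer now reconstructs, successively for $l'=0,\dots,l$, all the symbols

$$s^{l',j}\qquad\text{with}\qquad t_0-K(L-l')<j\le t .$$

For $l'=0$ they follow from the recent tokens and $t\bmod P$. To pass from $l'$ to $l'+1$, it obtains $\mu^{l',j}$ from $\mu^{l',t_0}$ by adding or subtracting known symbols, and applies eq. (2). This is a fixed circuit of the permitted operations.

The layer thus knows the layer-$l$ symbols of block $k$ and can perform its task. If $l=L$, it knows $s^{L,t}$ and outputs $\chi(\mathbf y^{L,t})$.

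For (a), let $\chi$ return the most likely token. For (b), let $\chi$ encode the integers $\lceil Vp(w)/\varepsilon\rceil$, where $p$ is the wide prediction and $w$ ranges over the tokens. Their sum is at most $V/\varepsilon+V$. Normalizing them therefore gives each $w$ probability at least $p(w)/(1+\varepsilon)$. The number of such integer vectors is at most

$$\binom{\lfloor V/\varepsilon\rfloor+2V}{V}\le\big(e(2+1/\varepsilon)\big)^V .$$

The right side is also at least $2V$. ∎

## B Lower bounds

Fix an absolute or local architecture of depth $L$ and width $d$, and put $B=KL$. Thus $B=0$ in the absolute case. Fix a source on a register graph in which every route satisfies $R\ge(2B+1)M^2$.

### B.1 Preliminaries

#### B.1.1 A layer changes rarely along a line

Call a map on $\mathbb R^A$ *$D$-tame* if every line can be partitioned into at most $D$ intervals on each of which the map is constant. Single points count as intervals.

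**Lemma 1.** *There is a number $D$, depending only on the architecture, such that every $F_l$ is $D$-tame for all weights.*

*Proof.* The real field expanded by all total Pfaffian functions, which include $\exp$ and $\operatorname{erf}$, is o-minimal (Wilkie, 1999). In an o-minimal structure, the members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components (van den Dries, 1998, Chapter 3).

For each table, the set of $\theta\in\mathbb R$ at which $F_l(\mu+\theta\mu')$ equals that table belongs to such a family. The parameters are $\mu$, $\mu'$ and the finitely many weights of the layer, with the biases represented by the numbers $e^{b(i)}\ge0$. There are finitely many tables, so the claim follows. ∎

#### B.1.2 Path-dependent counts are eventually ignored

The next lemma holds for any source. Let $\lambda_1,\lambda_2,\dots$ map its edges to $A$. For a path $\alpha=\alpha_1\cdots\alpha_j$ put

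$$c_s(\alpha)=\sum_{i=1}^j\mathbf 1_{\lambda_{s+i}(\alpha_i)} .$$

Given $T$, let $Z_s\subseteq\mathbb R^A$ be the span of all differences $c_s(\alpha)-c_s(\beta)$, where $\alpha$ and $\beta$ have the same start, the same end and the same length, at most $T$.

**Lemma 2.** *Fix the source, $A$, $D$, $T$, a finite set $Y\subset\mathbb Q^A$ and $\eta>0$. There is a constant $C$ with the following property. Take any $D$-tame map $F$, any labelings $\lambda_j$, any $\mu_0\in\mathbb R^A$ and any start state. Along the random walk $e_1,e_2,\dots$ put $\mu_s=\mu_0+\sum_{j\le s}\mathbf 1_{\lambda_j(e_j)}$. Then for all but $C$ values of $s$, with probability at least $1-\eta$,*

$$
F(\mu_s+y)=F(\mu_s+y')\quad\text{for all }y,y'\in Y\text{ with }y-y'\in Z_s.\tag{3}
$$

The proof is in Section B.3.

#### B.1.3 Views and descriptions

The *$l$-view* of a state lists its variables of level at most $l$, **except** the variables $x_i$ of routes with $d_r>d$. The $0$-view is empty.

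A view contains the controls of each of its variables. Hence the view before an edge and the token determine the view after it. Likewise, the view after an edge and the token determine the view before it.

To handle local heads we use the *block source*. Its states are the paths of $B$ edges, and its edges are the paths of $B+1$ edges. For $B=0$ it is the original source. The view of a block state or block edge is the view of its final state. We identify each original state $v$ with the block state made of $B$ loops $\circ$ at $v$.

A map from block edges to $A$ is *$l$-admissible* if it takes at most $q^d$ values and depends only on the $l$-view and the last $Kl+1$ tokens.

A *history* is an initial path of the walk, of some length $t\ge B$. It is *described at layer $l$* by $\lambda_1,\dots,\lambda_T$ if, for every continuation by $j$ steps with $1\le j\le T$, the symbol $s^{l,t+j}$ equals $\lambda_j$ of the last block edge.

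A property of histories is *typical* if its failure probability, averaged over $t\le N$, tends to zero uniformly in the weights. We will use the following *averaging principle*.

> Suppose that for every $\eta>0$ there is a $T'$ such that, from a typical history, a property fails after $i$ further steps with probability at most $\eta$ on average over $0\le i<T'$. Then that property is typical.

This holds because shifting $t$ by $i$ changes an average over $t\le N$ by at most $T'/N$.

### B.2 Proof of the lower bounds

The first lemma is where width enters. It says that a telescoping sum reveals at most one new level, and never reveals a counter that is too wide.

**Lemma 3.** *There is a number $T_0$, depending only on the graph and $B$, with the following property. Let $l<L$. Let the $\lambda_i$ be $l$-admissible, and all equal if $B>0$. Let $\phi\in\mathbb R^A$. Suppose that real functions $\psi_i$ on block states satisfy*

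$$
\psi_i(\operatorname{head}e)-\psi_{i-1}(\operatorname{tail}e)=\phi(\lambda_i(e))\tag{4}
$$

*for all block edges $e$ and all $j<i\le j+T_0$. Then $\psi_j$ depends only on the $(l+1)$-view and the last $Kl$ tokens.*

*Proof.* All words below have length bounded in terms of the graph and $B$. We take $T_0$ larger than their combined length.

Suppose two block states have the same $l$-view and the same last $Kl$ tokens, and a word can be read from both. The labels along the two paths agree. By eq. (4), the difference between the two values of $\psi$ is preserved. We call this *transport*.

Transport along $\circ^B$ reduces the claim to original states, at a time that we again call $j$. The state space is a box. So it suffices to show that

$$\delta:=\psi_j(v+\mathbf 1_u)-\psi_j(v)=0$$

whenever the variable $u$ is outside the $(l+1)$-view. Such a $u$ is not the pointer.

Let $W$ be the set of states that agree with $v$ outside $u$ and its controls. Let $v'$ and $v'+\mathbf 1_u$ lie in $W$. A single word takes the pair $(v,v+\mathbf 1_u)$ to $(v',v'+\mathbf 1_u)$. It sets the controls, moves $u$ monotonically in unit steps, and sets the controls again. Padding this word with $\circ$ and transporting gives a time $j_1$ such that

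$$
\psi_i(v'+\mathbf 1_u)-\psi_i(v')=\delta\qquad\text{for all such }v'\text{ and all }j_1\le i\le j+T_0.\tag{5}
$$

*Case 1: $u$ is not an $x_3$, or $l\le1$.* There are states $v',v''\in W$ with the same $l$-view, both having $u=1$, such that $\mathtt a$ lowers $u$ by one at $v'$ and is a loop at $v''$:

- If $u=z_k$, then $l=0$. Put the pointer at the site of $u$ in $v'$, and at a non-site in $v''$.
- If $u=x_3$ and $l\le1$, then $z$ is outside the $l$-view. Put the pointer at the site of $u$, with $\mathrm{lo}(z)=0$ in $v'$ and $\mathrm{lo}(z)=1$ in $v''$.
- If $u=x_i$ with $i\ge4$, then $x_{i-1}$ is outside the $l$-view. Put the pointer at the site of $u$, with $x_{i-1}=1$ in $v'$ and $x_{i-1}=0$ in $v''$.

From time $j_1$, transport the pair $(v',v'')$ along $\mathtt a\circ^B$, and also along $\circ^{B+1}$. At time $j_2=j_1+B+1$ this gives

$$\psi_{j_2}(v'-\mathbf 1_u)-\psi_{j_2}(v'')=\psi_{j_2}(v')-\psi_{j_2}(v'').$$

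By eq. (5), $\delta=0$.

*Case 2: $u=x_3$ and $l\ge2$.* The route of $u$ then has $d_r>d$, so $M\ge k:=q^d$.

Start at time $j_1$ in a state of $W$ with the pointer at the site of $u$, with $u=0$, and with arbitrary $z$. Compare the two words

$$
\mathtt a^{B}\,\mathtt b^{B+1}\circ^B\qquad\text{and}\qquad\mathtt a^{B+1}\,\mathtt b^{B}\circ^B .
$$

Both can be read, since $R\ge(2B+1)M^2$. Their end states differ only in $u$. By eq. (5), the final values of $\psi$ differ by

$$
\delta\cdot\big(M(\mathrm{hi}(z)-1)-(\mathrm{lo}(z)-1)\big).\tag{6}
$$

We now compute the same difference from eq. (4). If $B=0$, it equals $\phi(\sigma)-\phi(\sigma')$ for two values $\sigma,\sigma'$ of $\lambda_{j_1+1}$.

If $B>0$, the labeling is independent of time, and the $l$-view is constant along both words. Each label is therefore determined by the last $B+1$ tokens. Both words are preceded by $\circ^B$. They then have the same multiset of windows of length $B+1$, except that the first contains $\mathtt b^{B+1}$ and the second contains $\mathtt a^{B+1}$. So the difference is again $\phi(\sigma)-\phi(\sigma')$ for two values of $\lambda_{j_1+1}$.

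This labeling takes at most $k$ values. Hence, as $z$ varies, the difference takes at most $k^2-k+1<M^2$ values. If $\delta\ne0$, expression (6) takes exactly $M^2$ values. Therefore $\delta=0$. ∎

We now apply this to the layers in turn.

**Lemma 4.** *For every $l\le L$ and every $T$, a typical history is described at layer $l$ by $T$ labelings that are $l$-admissible. In the local case these labelings can be taken equal.*

*Proof.* For $l=0$, the embedding gives the labelings. Assume the claim for some $l<L$, and fix $T$.

*Step 1: the tables ignore path-dependent counts.* Fix a large $T_1$ and a finite set $Y\subset\mathbb Q^A$. We claim that a typical history is described at layer $l$ by labelings $\lambda_1,\dots,\lambda_{T_1}$ as in the statement, for which

$$
F_l(\mu+y)=F_l(\mu+y')\quad\text{for all }y,y'\in Y\text{ with }y-y'\in Z.\tag{7}
$$

Here $\mu$ is the layer-$l$ count vector of the history. The map $c=c_0$ and the space $Z=Z_0$ are formed from these labelings, using paths of length at most $T_1$.

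To see this, use the induction hypothesis to get a description of length $T'\gg T_1$. Apply Lemmas 1 and 2 to the continuation of the walk in the block source. For all but $C+T_1$ offsets $s<T'$, the extended history has the claimed property with probability at least $1-\eta$. The averaging principle proves the claim.

We take $Y$ to contain $c(\alpha)$ for all paths of length at most $T_1$ and all possible labelings. In the local case it also contains the integer vectors used in Step 3. These are finitely many, and they do not depend on the weights.

*Step 2: the next layer is admissible.* Fix a history as in Step 1, ending in the block state $v_0$. Let $\tau\ge K$ be such that any two block states are joined by paths of every length at least $\tau$.

For $\phi\perp Z$ and $\tau\le j\le T_1$, define

$$\psi_j(v)=\langle\phi,c(\alpha)\rangle ,$$

where $\alpha$ is any path of length $j$ from $v_0$ to $v$. This is well defined, and it satisfies eq. (4).

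Let $\tau<j\le T_1-T_0$. Take two continuations $\alpha,\beta$ of length $j$ with the same final $(l+1)$-view and the same last $K(l+1)+1$ tokens. Lemma 3, applied to every $\phi\perp Z$, gives $c(\alpha)-c(\beta)\in Z$. By eq. (7), the two continuations use the same table in eq. (2).

They also have the same last $K+1$ symbols at layer $l$, because views can be traced backward along the tokens. So their symbols at layer $l+1$ agree.

The layer-$(l+1)$ symbol at offset $j$ is therefore given by an $(l+1)$-admissible labeling $\lambda'_j$. It takes at most $q^d$ values because the position is fixed.

In the absolute case, take $T_1=\tau+T+T_0$. Every $\tau$-step extension of the history is described by $\lambda'_{\tau+1},\dots,\lambda'_{\tau+T}$. This completes the induction in that case.

*Step 3: the labelings rarely change in the local case.* Here all $\lambda_j$ equal one map $\lambda$. There are finitely many such maps. So for large $T_1$, the space $Z$ contains the differences of paths of every common length with common endpoints.

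Fix a self-loop $e_*$ at a block state $o$, and put $\kappa=\mathbf 1_{\lambda(e_*)}$. For each block state $v$, fix a path $\alpha_v$ from $o$ to $v$, and put $\Psi(v)=c(\alpha_v)-|\alpha_v|\kappa$.

Let $\alpha$ be a path of length $j$ from $v_0$ to $v$. The paths $\alpha_{v_0}\alpha$ and $\alpha_v$ have the same endpoints, and can be padded at the start with $e_*$ to the same length. Hence

$$c(\alpha)\equiv j\kappa+\Psi(v)-\Psi(v_0)\pmod Z .$$

We include all the right-hand sides with $j\le T_1$ in $Y$. By eq. (7), the table used at offset $j$ in block state $v$ is

$$F_l\big(\mu+j\kappa+\Psi(v)-\Psi(v_0)\big).$$

For fixed $v$ these arguments lie on a line, so the table changes at most $D$ times. The $K+1$ symbols to which it is applied are determined by the block edge, independently of $j$. So the number of changes of $\lambda'_j$ is bounded independently of $T_1$.

Consequently $\lambda'_{i+1}=\dots=\lambda'_{i+T}$ for all offsets $i<T_1$, with a number of exceptions bounded independently of $T_1$. Since $T_1$ can be arbitrarily large, the averaging principle completes the induction. ∎

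**Proof of Theorem 1.** The wide network of Section A.2 does not depend on $R$. Given a network of width $d$, choose $R\ge(2B+1)q^{2d}$, and put any positive transition probabilities on the graph.

By Lemma 4, for every $T$ some history is described at layer $L$ by $T$ admissible labelings. For large $T$, this history has two continuations of length $T$ that both end with $\circ^{B+1}$, one in the all-zero state and one in the state $\mathbf 1_{x_3}$.

The route has $d_r=d+1$, so these two states have the same $L$-view. The narrow network therefore produces the same final vector on both texts. The wide network outputs $0$ on the first and $1$ on the second. ∎

**Proof of Theorem 2(a).** We have $B\le K_0L_0$, so Lemma 4 applies to the source of Section A.1.3.

Condition on a history of length $t$ that is described at layer $L$ by $T$ admissible labelings. The prediction at time $t+T$ is then a function of the $L$-view and the last $B+1$ tokens. Its expected loss is at least the conditional entropy of the next token given these data.

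As $T\to\infty$, this entropy converges to its stationary value, uniformly over histories. Such histories are typical, and the loss on all others is nonnegative. Hence, with the entropy taken under the stationary law,

$$
\mathcal L(\mathcal A)\ \ge\ H\big(\text{next token}\ \big|\ L\text{-view},\ \text{last }B+1\text{ tokens}\big).\tag{8}
$$

We bound the right side in the limit process. Suppose first that $L\ge3$ and $d\ge2$, and let $r=(\min\{L,L_0\},\min\{d,d_0\})$. The top of a route $r'$ is in the $L$-view only if $r'\le r$ in both coordinates.

If $r\notin U_j$, then no such $r'$ lies in $U_j$, because $U_j$ is upward closed. On track $j$ the view then reveals only the pointer. Since $B+1\le n$, the recent tokens do not contain the previous recital of the next digit. So, except at the end of the track, the next token is a fair bit given these data.

In the limit process the entropy is therefore at least

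$$\frac n{n+1}\cdot\frac{\lceil J\ell(r)\rceil}J\ \ge\ \ell(L,d)-\frac\varepsilon2 .$$

If $L\le2$ or $d=1$, no top is in the view. The same argument then applies to every track and gives $n/(n+1)\ge1-\varepsilon/2$.

Only finitely many views and values of $B$ occur in eq. (8). By continuity, one sufficiently small $\gamma>0$ makes all these entropies at least $\ell(L,d)-\varepsilon$, and also satisfies parts (b) and (c). ∎
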